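# Consistency of the empirical likelihood posterior for classification risk: a short proof without uniform convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao and Jiang (2011) showed that the empirical likelihood (EL) posterior of a classification rule and its risk concentrates near the true risk curve. We give a shorter proof that never solves the EL optimization problem. The inequality of arithmetic and geometric means bounds the likelihood from above, one explicit choice of weights bounds it from below, and both bounds are integrated against the prior. The argument also gives a stronger theorem: no uniform law of large numbers is assumed, the convergence is almost sure and exponentially fast, and the loss may be any bounded function.

Key words: classification, empirical likelihood, EL-posterior, partial identification, posterior consistency

## 1 Introduction

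A classifier guesses a label $Y\in\{0,1\}$ from a predictor $X$ by a rule $C(X,\theta)\in\{0,1\}$. The user chooses the action $\theta$ and incurs the risk $R(\theta)=E|Y-C(X,\theta)|$, which depends on the unknown law of $(Y,X)$. Liao and Jiang (2011), cited below as LJ, proposed to learn the relation between action and risk by putting a prior on the pair $(\theta,r)$ and updating it with the empirical likelihood of the restriction

$$E|Y-C(X,\theta)|=r. \tag{1.1}$$

The solutions of (1.1) form a curve. The main result of LJ, their Theorem 3.2, says that the posterior mass of any fixed band around this curve tends to one.

Their proof has three stages. It solves the Lagrange dual of the EL problem and obtains a Kullback–Leibler divergence between Bernoulli laws. It then bounds this divergence on both sides by Taylor expansion. Finally, it estimates the numerator and denominator of the posterior on the event that the empirical risk is uniformly close to $R$. The present proof also compares a numerator with a denominator, but it is simpler in three respects, which are explained in Section 2.2.

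A. The EL is never computed, so neither the closed form nor the divergence inequalities are needed.

B. Both estimates concern one fixed pair $(\theta,r)$, so the assumption of uniform convergence can be deleted.

C. Neither estimate uses the fact that the loss is binary, so one argument covers all bounded losses.

We know of no earlier proof of the theorem other than that of LJ. Consistency of the EL-posterior for a point-identified parameter is treated by Chernozhukov and Hong (2003), and by Ghosh and Chaudhuri (2019), who work on a compact Euclidean parameter set and analyze the optimal Lagrange multiplier. Miller (2021, Theorem 2) gives a concentration theorem for generalized posteriors on any measurable space. It takes a uniform bound on the likelihood outside the target set as a hypothesis.

The devices used here are known. Bounding a posterior's numerator in expectation, and its denominator by the strong law and Fatou's lemma, is the standard route to the theorem of Schwartz (1965); see Ghosh and Ramamoorthi (2003, Section 4.4). Syring and Martin (2023) bound numerators of Gibbs posteriors in expectation. Our upper bound starts from the easy half of EL duality (Owen 1990), and the product appearing in it is the betting capital studied by Waudby-Smith and Ramdas (2024). The weights in our lower bound are proportional to those of Euclidean likelihood (Owen 1991); for a recent use of such weights as a feasible point, see Namkoong (2026). The contribution of this paper is to combine these devices into a short proof under fewer assumptions. None of the works just cited is needed to check it.

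Section 2 defines the posterior and compares the two proofs. Section 3 states the theorem, and Section 4 extends it to other losses. Section 5 gives two examples, and Section 6 concludes. The proof is in Appendix A.1.

## 2 The Empirical Likelihood Posterior

### 2.1 Definition of the EL-posterior

Let $W_i=(Y_i,X_i)$, $i\ge1$, be i.i.d. copies of $W=(Y,X)$, and let $D=(W_1,\dots,W_n)$. The action space $\Theta$ is any measurable space, and the prior $\pi$ is a probability measure on $\Theta\times[0,1]$. The loss $\rho(W,\theta)=|Y-C(X,\theta)|$ is jointly measurable. For a pair $(\theta,r)$, write

$$Z_i=\rho(W_i,\theta)-r,\qquad d=EZ_1=R(\theta)-r .$$

The $Z_i$ are i.i.d. and satisfy $|Z_i|\le1$.

As in equation (2.2) of LJ, the empirical likelihood $L_n(\theta,r)$ is the supremum of $\prod_i p_i$ over probability vectors $p$ with $\sum_i p_iZ_i=0$. It is zero when there is no such vector. We work with $\ell_n=n^nL_n$, written as

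$$\ell_n(\theta,r)=\max\Big\{\prod_{i=1}^n w_i:\ w_i\ge0,\ \ \sum_{i=1}^n w_i\le n,\ \ \sum_{i=1}^n w_iZ_i=0\Big\}. \tag{2.1}$$

Here $w=np$. Allowing $\sum_i w_i<n$ does not change the value, since a nonzero $w$ can be scaled up to have sum $n$ without lowering its product. A vector satisfying the constraints in (2.1) is called *feasible*. By compactness, $\ell_n$ is an upper semicontinuous function of $(Z_1,\dots,Z_n)$, so it is jointly measurable in $(D,\theta,r)$.

The EL-posterior is

$$P_{EL}(B|D)=\frac{\int_B\ell_n\,d\pi}{\int\ell_n\,d\pi}. \tag{2.2}$$

It may be defined arbitrarily when the denominator vanishes. The proof shows that, almost surely, this happens for only finitely many $n$.

### 2.2 Three features of the proof

#### 2.2.1 No optimization

An upper bound for the maximum in (2.1) only requires an inequality that all feasible vectors obey. Multiplying each $w_i$ by $1+\lambda Z_i$ leaves the sum of the weights unchanged, and the inequality of arithmetic and geometric means then gives such a bound.

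A lower bound only requires one feasible vector. We take the residuals from the least squares regression of $(1,\dots,1)$ on $(Z_1,\dots,Z_n)$, which satisfy the moment constraint by orthogonality.

These two observations replace the duality formula, Theorem 3.1 and Lemma A.1 of LJ. They use no logarithms or derivatives.

#### 2.2.2 No uniform convergence

LJ bound the integral of $\ell_n$ away from the curve by the supremum of $\ell_n$ there. This requires control of all actions simultaneously. We bound the expectation of the integral, for which one action at a time is enough. The empirical risk and its maximal deviation from $R$ never enter the proof.

#### 2.2.3 No reliance on a binary loss

The closed form of LJ comes from counting correct and incorrect classifications. Our two estimates use only $|Z_i|\le1$. The 0–1 loss is used in a single sentence of the proof, where the condition on the prior is translated.

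## 3 Main Results

Following LJ, put $\eta(\theta,r)=\min\{R(\theta),1-R(\theta),r,1-r\}$.

**Theorem 3.1.** *Suppose there is a $\tau>0$ such that*

$$\pi\big(|R(\theta)-r|\le\delta,\ \eta\ge\tau\big)>0\quad\text{for every }\delta>0. \tag{3.1}$$

*Then for every $\epsilon>0$, as $n\to\infty$,*

$$P_{EL}\big(R(\theta)-\epsilon\le r\le R(\theta)+\epsilon\,\big|\,D\big)\to1$$

*almost surely, and hence in probability.*

*Proof.* See Appendix A.1.

This contains Theorem 3.2 of LJ, which obtains convergence in probability under two conditions. Their condition (i) is (3.1), printed as a requirement for all $\tau\in(0,1)$. Since $\eta\le1/2$, it can hold only for $\tau\le1/2$, and we ask for just one value of $\tau$. Their condition (ii) is that $\sup_\theta|\hat R(\theta)-R(\theta)|\to0$ in probability, where $\hat R(\theta)=n^{-1}\sum_i\rho(W_i,\theta)$. It is not assumed here.

The closed form printed in LJ disagrees with their definition of the EL when $\hat R(\theta)\in\{0,1\}$. We follow the definition. Section 5 shows that the printed boundary values must be a slip, and Appendix A.3 shows that our proof also covers the usual boundary values of the Bernoulli divergence.

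The proof supplies a rate as well.

**Corollary 3.1.** *Under (3.1), for every $\epsilon\in(0,1)$, almost surely*

$$\limsup_{n\to\infty}P_{EL}\big(|R(\theta)-r|>\epsilon\,\big|\,D\big)^{1/n}\le1-\epsilon^2/4 .$$

*Proof.* See Appendix A.2.

Corollaries 3.1 and 3.2 of LJ, on controlling the risk and on the smallest attainable risk, use conditions (i) and (ii) only through the conclusion of their theorem. They therefore also hold without condition (ii).

## 4 General Bounded Losses

LJ remark, without proof, that their theory extends to other cost matrices. The present argument applies to any bounded loss.

**Theorem 4.1.** *Let $\rho(W,\theta)$ be any jointly measurable loss with values in $[0,1]$, and let $R(\theta)=E\rho(W,\theta)$. Suppose that*

$$\pi\big(|R(\theta)-r|<t\,E[(\rho(W,\theta)-r)^2]\big)>0\quad\text{for every }t\in(0,1). \tag{4.1}$$

*Then the conclusions of Theorem 3.1 and Corollary 3.1 hold.*

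*Proof.* Appendices A.1 and A.2 use the 0–1 loss and (3.1) only to establish (4.1). Q.E.D.

A second moment is at least the variance. Hence (4.1) holds if, for some $v>0$, the set $\{|R(\theta)-r|\le\delta,\ \operatorname{Var}\rho(W,\theta)\ge v\}$ has positive prior mass for every $\delta>0$.

If $\rho$ and $r$ range over another bounded interval, a common affine rescaling reduces the problem to $[0,1]$ and leaves (2.1) unchanged. In particular, Theorem 4.1 applies to the asymmetric loss with values $0$, $1$ and $5$ that LJ use for credit data.

## 5 Two Examples

**Example 1 (consistency without uniform convergence).** Let $X$ be uniform on $[0,1]$, and let $Y$ be an independent fair coin. Let $\Theta$ be the countable family of finite unions of intervals with rational endpoints, with $C(X,\theta)=I(X\in\theta)$. Then $R(\theta)=1/2$ for every $\theta$.

The $X_i$ are almost surely distinct, so every labeling of the sample is produced by some rule. Thus $\sup_\theta|\hat R-R|=1/2$ for every $n$, and condition (ii) of LJ fails. Moreover, for each $k=0,\dots,n$, some $\theta$ has $\ell_n(\theta,k/n)=1$, the largest possible value. So the likelihood is not uniformly small away from the curve.

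Nevertheless, take any prior on $\Theta$ and an independent uniform prior on $r$. Then (3.1) holds with $\tau=1/4$, and by Theorem 3.1 the posterior of $r$ concentrates at $1/2$.

**Example 2 (the boundary values).** LJ write $\ell_n=\exp\{-nK(\hat R,r)\}$, and the last line of their display (3.2) sets $K(0,r)=0$ for $r<1$. This would give $\ell_n=1$ when $\hat R=0<r<1$, although no probability vector then satisfies the constraint. It also conflicts with the bound $K(p,q)\ge(p-q)^2/2$ in their Lemma A.1.

Consistency would fail with this value. Let $Y=X$ be a fair coin and let $\Theta=\{a,b\}$, with $C(X,a)=X$ and $C(X,b)=0$. Give prior mass $1/2$ to each of $(a,1/2)$ and $(b,1/2)$. The second point ensures (3.1), and uniform convergence holds because $\Theta$ is finite. The first point has $|R-r|=1/2$. Yet it would always receive $\ell_n=1$, and so keep posterior mass at least $1/2$. Under definition (2.1), its likelihood is zero.

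## 6 Conclusion

Concentration of the EL-posterior follows from two facts about a fixed action–risk pair. Away from the risk curve, the expected likelihood decays geometrically. Near the curve, the likelihood is eventually bounded below by a geometric sequence with ratio close to one. Each fact follows in a few lines from the definition of the EL. Since the prior averages over actions, the complexity of the class of rules plays no part in consistency.

## A Appendix

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Fix $(\theta,r)$.*

*(a) For every $n$, $\ E\ell_n\le(1-d^2/4)^n$.*

*(b) If $0<t<1$ and $|d|<t\,EZ_1^2$, then almost surely $\ell_n\ge(1-t)^n$ for all large $n$.*

*Proof.* (a) Put $\lambda=d/2$, so that $|\lambda|\le1/2$. For feasible $w$, the $n$ numbers $w_i(1+\lambda Z_i)$ are nonnegative and have sum at most $n$. By the inequality of arithmetic and geometric means, their product is at most $1$. Since also $(1+\lambda Z_i)(1-\lambda Z_i)\ge1-\lambda^2$, we get

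$$\ell_n\le\prod_{i=1}^n\frac1{1+\lambda Z_i}\le\prod_{i=1}^n\frac{1-\lambda Z_i}{1-\lambda^2}. \tag{A.1}$$

The factors on the right are independent, and each has mean $(1-2\lambda^2)/(1-\lambda^2)\le1-\lambda^2$.

(b) By the strong law of large numbers, $b_n=\sum_iZ_i/\sum_iZ_i^2\to d/EZ_1^2$ almost surely. So for all large $n$, $b_n$ is defined and $|b_n|<t$. The weights $w_i=1-b_nZ_i$ then satisfy

$$w_i\ge1-t,\qquad \sum_i w_iZ_i=0,\qquad \sum_i w_i=n-b_n^2\sum_iZ_i^2\le n .$$

They are feasible, and their product is at least $(1-t)^n$. Q.E.D.

**Proof of Theorem 3.1.** We may assume $\epsilon<1$. By (2.2), we must show that $N_n/M_n\to0$ almost surely, where

$$N_n=\int_{|d|>\epsilon}\ell_n\,d\pi,\qquad M_n=\int\ell_n\,d\pi .$$

Let $t\in(0,1)$ and $A=\{(\theta,r):|d|<t\,EZ_1^2\}$. For the 0–1 loss, $|Z_1|\in\{r,1-r\}$, so $EZ_1^2\ge\eta^2$, and (3.1) with $\delta=t\tau^2/2$ gives $\pi(A)>0$.

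By Lemma A.1(b) and Fubini's theorem, almost surely, $\pi$-almost every point of $A$ satisfies $\ell_n\ge(1-t)^n$ for all large $n$. Fatou's lemma gives

$$\liminf_{n\to\infty}\frac{M_n}{(1-t)^n}\ge\pi(A)>0\quad\text{almost surely}. \tag{A.2}$$

Now take $t=\epsilon^2/8$. By Lemma A.1(a) and Fubini's theorem,

$$EN_n\le(1-\epsilon^2/4)^n\le(1-t)^{2n}. \tag{A.3}$$

Thus $\sum_nN_n/(1-t)^n$ has finite expectation, and its terms tend to zero almost surely. Together with (A.2), this gives $N_n/M_n\to0$ almost surely. Q.E.D.

### A.2 Proof of Corollary 3.1

Let $q>1-\epsilon^2/4$ and $t\in(0,1)$. By the first inequality in (A.3), $\sum_nN_n/q^n$ has finite expectation, so $N_n/q^n\to0$ almost surely. The bound (A.2) was proved for every $t\in(0,1)$. Hence $\limsup_n(N_n/M_n)^{1/n}\le q/(1-t)$ almost surely. Let $q\downarrow1-\epsilon^2/4$ and $t\downarrow0$ along sequences. Q.E.D.

### A.3 The Bernoulli convention at the boundary

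This remark is not needed for the results above. Suppose that $K$ in LJ is read as the usual Bernoulli divergence, with $0\log0=0$. This replaces $\ell_n$ by $(1-r)^n$ when $\hat R=0$, and by $r^n$ when $\hat R=1$. In both cases all the $Z_i$ equal one number $z$, and the new value is $(1-|z|)^n$.

The old value was $I(z=0)$, which is no larger, so Lemma A.1(b) still holds. Since $(1-|z|)(1+\lambda z)\le1$, inequality (A.1) still holds, and with it Lemma A.1(a). Theorem 3.1 and Corollary 3.1 are therefore valid under this convention too.
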